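# THE WIDTH OF CONTEXT REWRITING SYSTEMS FOR RANDOM REGULAR LANGUAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clearing restarting automata, subword-clearing restarting automata and general length-reducing context rewriting systems, all without auxiliary symbols, recognize every regular language. In the worst case, all three need instructions of width linear in the number of states. We ask what width a typical regular language needs. For a uniformly random n-state deterministic automaton over a fixed alphabet of at least two letters, we prove that the three minimal widths have order n, √n and log n, respectively, in probability. The upper bounds are attained by confluent systems, and the lower bounds do not assume confluence. The main step is a structure theorem: with high probability, a word that cannot be shortened by deleting at most two factors, without changing the state it reaches, is a power of one letter apart from o(√n) letters at its ends.

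**Keywords:** grammatical inference, context rewriting systems, clearing restarting automata, random automata.

## 1. INTRODUCTION

The cost of inferring a language depends on how the language is represented. Context rewriting systems represent it by local instructions that reduce its words to the empty word. The most restricted variant, the clearing restarting automaton of Černo and Mráz [7], deletes one factor in each step. A subword-clearing restarting automaton [5] replaces a factor by one of its own factors, so it deletes up to two. Černo [6] showed how to identify λ-confluent systems of all these kinds from informant. His algorithm tries the widths 1, 2, … in turn, up to the length of the longest positive example plus two. The minimal width of the target therefore gives a lower bound on the length of the examples that the algorithm needs.

Little is known about this parameter even for regular languages. By [6, Theorem 5.1], an n-state deterministic finite automaton (DFA) has an equivalent clearing restarting automaton of width n + 1. This is tight up to an additive constant even if arbitrary length-reducing instructions are allowed, so the worst case does not distinguish the models. Related work concerns the existence of confluent string-rewriting systems for regular languages [10] and minimal pumping constants [9].

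Learning algorithms, however, are commonly tested on random automata [13]. Their state complexity [4], diameter [1] and synchronizing words [8] have been studied in detail. To our knowledge, the width of the systems that describe their languages has not.

We show that random automata separate the three models. Fix an alphabet of at least two letters and an error probability η > 0. For large n, with probability at least 1 − η, the minimal width lies within constant factors of

- n for clearing restarting automata,
- √n for subword-clearing restarting automata,
- log n for general length-reducing systems without auxiliary symbols.

The constants depend only on η and the alphabet. Thus the pigeonhole construction of [6] is typically optimal up to a constant factor, whereas a second deletion reduces the width to its square root.

The logarithmic bound follows quickly from the known diameter. The linear lower bound uses a depth-first search in the spirit of Ajtai, Komlós and Szemerédi [2]. The square-root upper bound is the hardest part, since it must hold for exponentially many words at once. We use Janson's inequality [12] through a coupling in the style of McDiarmid [16], and count the exceptional words by means of flows on trees, as in Lyons [15], and a variant of the Lempel–Ziv factorization [14].

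Section 2 fixes the notation. Section 3 collects properties of random automata and treats general systems. Sections 4 and 5 treat clearing and subword-clearing restarting automata, and Section 6 concludes.

## 2. THEORETICAL BACKGROUND

Throughout, Σ is a fixed alphabet of r ≥ 2 letters, λ is the empty word, and log is the natural logarithm. A *factor* is a contiguous subword. We write u[i..j] for the factor of u in positions i to j.

**Definition 2.1** ([6, 7]). A *context rewriting system* (CRS) M is a finite set of instructions (x, z → t, y), where x ∈ {λ, ¢}Σ\*, y ∈ Σ\*{λ, \$}, z, t ∈ Σ\* and |t| < |z|. The instruction rewrites uzv to utv if x is a suffix of ¢u and y is a prefix of v\$. We call this occurrence of xzy its *window*. The language L(M) consists of the words that can be rewritten to λ in zero or more steps. The *width* of M is the maximum of |xzty|.

M is a *clearing restarting automaton* (cl-RA) if always t = λ. It is a *subword-clearing restarting automaton* (scl-RA) if t is always a factor of z. It is *confluent* if any two descendants of a word have a common descendant.

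For a DFA A = (Q, Σ, δ, q₀, F), we write qw for the state reached from q by w, and L_q = {w : qw ∈ F}. As in [6], M is *equivalent* to A if L(M) = L(A) ∪ {λ}. The least widths of an equivalent CRS, scl-RA and cl-RA are denoted by ω(A), ω_scl(A) and ω_cl(A).

The next lemma is a variant of the construction in [6, Theorem 5.1].

**Lemma 2.1.** *Fix one of the three classes and l ≥ 1. Suppose that every word of length l can be written as xzy so that q₀xty = q₀xzy for some rule z → t allowed in the class. Then the class contains a confluent system equivalent to A of width at most 2l + 1. For cl-RA the width is at most l + 2.*

*Proof.* Choose one factorization and rule for each word of length l. Take the instructions (¢x, z → t, yc) for c ∈ Σ, and (¢, w → λ, \$) for w ∈ L(A) with 0 < |w| ≤ l. Instructions of the first kind preserve the state reached and never produce λ, so the system is equivalent to A. Each word admits at most one rewriting step, so the system is confluent. ∎

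**Example 2.1.** For an n-state DFA the pigeonhole principle allows l = n and t = λ, so ω_cl(A) ≤ n + 2. If A accepts the words of length divisible by n, then every step of an accepting computation removes at least n letters, so even ω(A) ≥ n.

## 3. RANDOM REGULAR LANGUAGES

From now on A is a *random DFA*: |Q| = n, the state q₀ is fixed, the rn transitions are independent and uniform, and F is an independent uniform subset of Q. "With high probability" (whp) means with probability tending to 1. We always assume that n is large.

Fix a letter a. A *cycle* is a cycle of the random mapping q ↦ qa, and the *cycle of q* is the one that the orbit of q enters. A cycle is *long* if it has at least n^{0.45} states. We use three published facts.

- **(F1)** Whp, whenever one state is reachable from another, it is reachable by a word of length O(log n) [1, Theorem 1.1].
- **(F2)** The largest orbit of a random mapping has expected size O(√n) [11].
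- **(F3)** The ordered component sizes of a random mapping, divided by n, converge in distribution to the Poisson–Dirichlet law with parameter 1/2 [3]. This law has infinitely many positive parts, which sum to 1.

**Lemma 3.1.**

1. *The cycle of a fixed state has length k with probability O(n^{−1/2}), uniformly in k.*
2. *Whp no state has more than n^{0.8} preimages under a^{4n}.*
3. *Whp no positive integer j ≤ n is divisible by the lengths of three distinct long cycles.*

*Proof.* (1) The orbit has size m with probability at most (m/n)e^{−m(m−1)/(2n)}. Given m, the cycle length is uniform in {1, …, m}. Sum over m.

(2) Take independent uniform states p and q. Reveal the orbit of p, of size m and cycle length k. Follow q until it meets this orbit or repeats a state. If it meets the orbit, the meeting state is uniform in the orbit, even given the meeting time. At most ⌈m/k⌉ ≤ 2m/k choices yield pa^{4n} = qa^{4n}. By (1), this equality has probability O(n^{−1/2} log n). Hence the sum of the squared preimage sizes has expectation O(n^{1.5} log n), and Markov's inequality applies.

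(3) The expected number of triples of distinct cycles of lengths k₁, k₂, k₃ is at most 1/(k₁k₂k₃). Every j ≤ n has n^{o(1)} divisors, so the probability of failure is at most n^{1−1.35+o(1)}. ∎

**Definition 3.1.** A is *typical* if fewer than log n pairs p ≠ q satisfy L_p ⊆ L_q, and no long cycle C has a nontrivial rotation that preserves F ∩ C.

In particular, every long cycle of a typical automaton meets F.

**Lemma 3.2.** *Whp A is typical.*

*Proof.* There are at most n pairs of a long cycle C and a nontrivial rotation. Each preserves F ∩ C with probability at most 2^{−|C|/2}.

Fix p ≠ q and two letters a, b. A *move* (p′, q′, c) reveals p′c and q′c. Initially the moves (p, q, a) and (p, q, b) are available. A move succeeds if it finds two distinct states not seen before, and then the two moves of this new pair become available. Play T = ⌈20 log n⌉ moves, if possible.

The i-th move fails with conditional probability O(i/n). Thus the first two both fail with probability O(n^{−2}), and three failures occur with probability O(T⁶/n³). Otherwise the moves do not run out, and we obtain T − 2 disjoint pairs (pu, qu). In that case L_p ⊆ L_q has probability at most (3/4)^{T−2} = O(n^{−2}) over the choice of F. So the expected number of pairs with L_p ⊆ L_q is O(1). ∎

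**Lemma 3.3.** *Let A be typical and let M be an equivalent CRS.*

1. *Suppose that an instruction without \$ rewrites w to w′, and the path of u from q₀w visits at least log n distinct states. Then q₀w′u = q₀wu.*
2. *If an instruction without ¢ rewrites a^k to a^{k−j}, then the length of every long cycle reachable from q₀ divides j.*

*Proof.* (1) The instruction rewrites wv to w′v for every v. Hence the language of q₀w′u′ is contained in that of q₀wu′ for every prefix u′ of u. If the two paths never met, there would be at least log n such pairs of distinct states.

(2) The instruction rewrites va^k to va^{k−j} for every v. Hence, on a reachable cycle C, the rotation by j maps F ∩ C into itself, and so onto itself. ∎

**Theorem 3.1.** *Whp (1/4) log_r n ≤ ω(A) = O(log n). The upper bound is attained by a confluent system.*

*Proof.* The upper bound follows from (F1) and Lemma 2.1. For the lower bound, put d = ⌊(1/3) log_r n⌋. Reading all words of length d from q₀ reveals O(n^{1/3}) transitions, so whp these words reach distinct states. Then L(A) ∩ Σ^d is a uniform subset of Σ^d. But there are only o(r^d) instructions of width at most (1/4) log_r n, and hence only 2^{o(r^d)} systems of that width. ∎

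## 4. CLEARING RESTARTING AUTOMATA

We look for a word of L(A) to which no narrow instruction applies. A long path from which no factor can be deleted is not enough, because an instruction with \$ need not preserve the state reached. We therefore end the word with a long run of one letter. To protect the junction with this run, we read the word from several states at once.

**Theorem 4.1.** *For every η > 0 there is κ > 0 such that, for large n, with probability at least 1 − η we have κn ≤ ω_cl(A) ≤ n + 2.*

*Proof.* By Example 2.1, only the lower bound needs proof. It suffices to obtain failure probability 3η + o(1).

By (F3), choose a constant ρ = 2^d ≥ 32 such that ρ independent uniform states have at least three distinct cycles with probability at least 1 − η. Let b ≠ a be a letter, and let e₁, …, e_ρ be the words of {a, ba}^d. None is a prefix of another. A large constant S and a small constant γ ≤ η/ρ are chosen below.

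*Step 1: the search.* We expose A gradually. We either reveal a transition, or ask whether an unrevealed transition enters a given marked state, in which case a positive answer reveals it. Both ends of every revealed transition are *marked*. At most γn states will be marked. Given the history, the unrevealed transitions are independent, and each is uniform on a set that contains all unmarked states.

First reveal the paths of the e_i from q₀. Whp their distinct prefixes reach distinct states. Declare λ *accepted*. A *candidate* is a word vf such that v is accepted, f ∈ {a, ba}, and the ρ transitions from the states q₀e_i v by the first letter of f are unrevealed.

To test vf, extend the ρ paths along f, one transition at a time. After each transition, reveal the *side tree* of the new state. Its first level consists of the other states that enter the new state by the letter just read. Its second level consists of the states that enter the first level by the preceding letter, and so on back to the beginning of e_i vf. The test stops and fails as soon as a state that it finds, forwards or backwards, is already marked, or when it has marked S states. Otherwise vf is accepted.

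A test finds a marked state with conditional probability O((S + ρ)γ). The number of children of a state in a side tree is dominated by the binomial distribution with parameters n and 1/((1 − γ)n). As n → ∞ and γ → 0, this tends to the Poisson distribution of mean 1. A branching process with that offspring distribution and 2ρ roots is almost surely finite. Choosing first S and then γ, we can therefore make the conditional probability of failure as small as we wish.

Different candidates use different transitions. A successful test increases the number of candidates by one. A failed test removes its own candidate and at most one other, since it stops at the first marked state. Run T = ⌊γn/(2S)⌋ tests, always on a candidate with the most blocks from {a, ba}. For suitable S and γ, comparison with a biased random walk shows that, with probability at least 1 − η, the candidates never run out and at least T/2 remain. By the order of testing, at most two candidates have the same number of blocks.

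Now apply a final test to a candidate v with the most blocks. Complete the paths of the words e_i vbb, and require that each new state is unmarked and is entered by no other transition. Stop at the first violation. There are at most 4ρ new states, with at most rn questions for each, so the probability of success is bounded below by a positive constant. A failure again removes at most two candidates. Whp one of ⌈log n⌉ attempts succeeds.

We obtain v ∈ {a, ba}\* with T/5 ≤ |v| ≤ n and, whp, the following properties.

- **(A)** Distinct prefixes of the words e_i vbb reach distinct states from q₀.
- **(B)** Each of the states q₀e_i vb and q₀e_i vbb has exactly one incoming transition.
- **(C)** Deleting a nonempty factor from e_i v changes the state reached from q₀.

Only (C) needs an argument. Let xzy be a prefix of e_i v with z ≠ λ, q₀xy = q₀xzy and y shortest. By (A), y ≠ λ. Whp all words of length at most 2d reach distinct states from q₀, so |xzy| > |e_i|. The two paths first meet at the last letter of y. Hence the previously marked state q₀x lies at level |y| of the side tree of q₀xzy, and the corresponding test would have failed.

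*Step 2: the junction.* Reveal all transitions except the ρ that determine the states ξ_i = q₀e_i vb³. The ξ_i are now independent, and each is uniform on at least (1 − γ)n states. With probability at least 1 − ργ they can be coupled with uniform states independent of all a-transitions. By the choice of ρ and Lemma 3.1, the following fails with probability at most 2η + o(1).

- **(D)** The cycles of the ξ_i are long, and no positive j ≤ n is divisible by all their lengths.

Put W = vb³a^{4n}. We claim that whp:

- **(E)** If W = xzy with z ≠ λ and |x| < |v| + 3, then q₀e_i xy ≠ q₀e_i W for some i.

Fix such a factorization and an index i, and follow the path of e_i xy. If it needs no unrevealed transition, its end is determined. Otherwise, let the first unrevealed transition that it needs be the one defining ξ_j. By (B), this step is the last letter of a factor b³ read from q₀e_j v.

Suppose that this factor starts right after a prefix of e_i x. Then (A) gives j = i and shows that this prefix is e_i v. But then z removes a letter of the b³ following v, a contradiction. So the factor lies in y, and it is the only occurrence of b³ in W. Thus z lies in v, and the path ends in ξ_j a^{4n}. Moreover, j ≠ i by (C), and j does not depend on the unrevealed transitions.

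If (E) fails for this factorization, we therefore get ρ equations. The i-th equates ξ_i a^{4n} either to a fixed state or to ξ_{j(i)} a^{4n}, where j(i) ≠ i. Drop one equation from each cycle of the partial map i ↦ j(i). At least ρ/2 equations remain. Expose the ξ_i in an order in which each remaining right side is known before its left side. On the event of Lemma 3.1(2), each equation holds with conditional probability at most 2n^{−0.2}. All of them hold with probability O(n^{−3.2}), and there are O(n²) factorizations. This proves (E).

*Step 3: no narrow instruction applies.* Assume that A is typical and that (A)–(E) hold. Let M be an equivalent cl-RA of width less than |v| − log n. The cycle of ξ₁ meets F, so w = e₁vb³a^k belongs to L(A) for some k between 2n and 3n. Some instruction deletes a factor z from w, where 0 < |z| ≤ n.

If the instruction contains \$, its window lies in a^k\$. Then Lemma 3.3(2) contradicts (D).

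If its window contains ¢ or meets e₁, the window ends at least log n letters before the end of e₁v. Then Lemma 3.3(1) and (A) contradict (C).

Otherwise the instruction makes the same deletion in e_i vb³a^k for every i. By Lemma 3.3(1) with u = a^{4n−k}, this deletion changes none of the states q₀e_i W. By (E), z lies in the final run. Hence ξ_i a^{4n−|z|} = ξ_i a^{4n} for all i, which contradicts (D).

Thus ω_cl(A) ≥ T/5 − log n. ∎

## 5. SUBWORD-CLEARING RESTARTING AUTOMATA

In this section ε = 10^{−4}, and implied constants depend only on r.

**Definition 5.1.** A word w is *irreducible at q* if there is no factorization w = xzy and factor t ≠ z of z with qxty = qw. It is *irreducible* if it is irreducible at some state.

If w is irreducible at q, its path from q repeats no state. Factors of irreducible words are irreducible.

### 5.1. Connecting Two Paths

Consider the path of a word xuy. If a factor of u leads from the x-part of the path to the y-part, two deletions give a shortcut. Such a shortcut is very likely if the factors of u are sufficiently varied.

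**Definition 5.2.** A word u is *(m, α, σ)-spread for a letter a* if there is a probability distribution θ on the nonempty factors of u that have length at most m and do not begin with a, such that

1. θ(f) ≤ α for all f, and
2. the longest common suffix of two independent samples has expected length at most σ.

The expectation in (2) equals ∑_{t≠λ} θ(Σ\*t)², so it is a convex function of θ.

A *pattern* is a nonempty set of triples (q, c, p) with distinct pairs (q, c). It *occurs* if qc = p for all its triples.

**Lemma 5.1.** *Give positive weights ν to a nonempty family of patterns whose transitions are independent and uniform. The probability that none occurs is at most exp(−(∑ν(W))²/Δ), where*

Δ = ∑_{W∩W′≠∅} ν(W) ν(W′) n^{|W∩W′|},

*and the sum is over ordered pairs, including W = W′.*

*Proof.* For one pair (q, c) at a time, replace its target by a random set that contains each state independently with probability 1/n. Given all other pairs, either some pattern occurs anyway, or one occurs exactly when (q, c) has a target in a certain set G. The replacement changes the probability of the latter event from |G|/n to 1 − (1 − 1/n)^{|G|}, which is no larger. So we may assume that all triples are present independently.

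Janson's inequality [12, Theorem 2.18(ii)] now bounds the probability that no set in a list is present by exp(−μ²/Δ′). Here μ is the expected number of sets present, and Δ′ is the expected number of ordered intersecting pairs present, including the diagonal. List each W with multiplicity proportional to ν(W)n^{|W|}, approximating the weights by rationals. ∎

**Lemma 5.2.** *Let l ≥ n^{1/4}, m ≤ s and N be positive integers, and suppose that*

ζ := (Nm)²(l + s)/n + (N − 1)mα ≤ n^{−ε/2}.

*Fix sets X ⊆ Σ^l, U ⊆ Σ^{≤2l} and Y ⊆ Σ^s. Consider the event that some word xuy is irreducible, where x ∈ X, y ∈ Y, and u ∈ U is (m, α, σ)-spread for a most frequent letter of x. Its probability is at most e^{−l} + rn²|X||U||Y|e^{−Γ}, where*

1/Γ = (1 + O(ζ)) · (σ/s + O(m³/n + m/(Nl) + αn/(ls))).

*Proof.* Fix x, a most frequent letter a of x, a word u with its distribution θ, and a state q. Reveal the path of x from q. We may assume that it repeats no state. Let P be the set of states that it leaves by a. Then |P| ≥ l/r, and the other transitions from P are unrevealed.

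Let T consist of λ and the words t with θ(tΣ\*) > 1/N. This set is prefix-closed and has at most (N − 1)m nonempty words, so θ(T) ≤ ζ. For each p ∈ P in turn, reveal the states pt for t ∈ T, shorter words first. Abandon p if a transition enters a state seen before. Call p *good* if it is not abandoned.

At most 3lNm states are seen, so p is abandoned with conditional probability at most 3ζ. Thus fewer than half of the states in P are good with probability at most 2^{|P|}(3ζ)^{|P|/2} = exp(−Ω(l log n)). Summed over all q, x, a and u, this is at most e^{−l}. Assume from now on that at least half are good.

Next fix y and a state q′, and reveal the path of y from q′. Suppose that xuy is irreducible at q and qxu = q′. Then this path repeats no state, avoids the path of x, and is not reached from P by any factor of u. In particular, it avoids all states seen earlier. Let R be its last s states, and let Z be the set of states still unseen. Then |Z| − m ≥ n − 3Nm(l + s), so

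Λ := (n/(|Z| − m))^m = 1 + O(ζ).

It remains to bound by e^{−Γ} the conditional probability that no factor of u leads from P to R.

Choose a good p uniformly and a word f according to θ. If f ∈ T, choose no pattern. Otherwise write f = tg, where t is the longest prefix of f in T. Choose a path labelled g from pt, with uniformly chosen distinct inner states in Z and a uniform last state in R. This path is a pattern on unrevealed transitions. Let ν(W) be the probability of choosing W, so that ∑ν(W) ≥ 1 − ζ.

To estimate Δ, make two independent choices W and W′, arising from (p, f) and (p′, f′). A pattern determines p and f. So the case W = W′ contributes at most 2Λαn/(|P|s).

In the other case, the common transitions form vertex-disjoint segments of both paths. The first states, the inner states and the last states come from three disjoint sets. Hence each segment is initial in both paths, final in both, or inner in both. Fix W, p′ and f′.

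- There are at most I choices for an initial segment, where I = 0 if p ≠ p′, and otherwise I counts the common prefixes of f and f′ outside T. Its mean is at most 2m/(N|P|).
- There are at most J ≤ m choices for a final segment, where J is the length of the longest common suffix of f and f′. Its mean is at most σ.
- There are at most m³ choices for each inner segment, given by its length and its two positions.

A configuration with k common transitions and e inner segments prescribes k + e inner states of W′. If it has a final segment, it also prescribes the last state. Its probability multiplied by n^k is therefore at most Λn^{−e}, with an extra factor 1/s if there is a final segment. Since m³/n ≤ ζ and J ≤ s, the sum over nonempty configurations is at most

Λ((1 + I)(1 + J/s)(1 + 2m³/n) − 1) ≤ Λ(J/s + 4m³/n + 4I).

Take expectations and apply Lemma 5.1. Finally, sum over q, q′, a, x, u and y. ∎

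### 5.2. Irreducible Words

We apply Lemma 5.2 at three lengths:

l₁ = ⌊n^{1/2−100ε}⌋, l₂ = ⌊n^{1/2−6ε}⌋, l₃ = ⌊n^{1/2−ε}⌋.

Each application shrinks the set of factors that can occur inside an irreducible word, and so makes the next union bound affordable. The first one rests on the inequality e^h − 1 > h. Put h₀ = n^{−15ε}.

**Lemma 5.3.** *There is a set G₁, not depending on A, with log|G₁| = O(h₀l₁) and the following property. Whp, G₁ contains every factor of length l₁ of an irreducible word that lies at distance at least l₂ from both ends.*

*Proof.* Put l = l₁ and

m = ⌊n^{1/10}⌋, m₀ = ⌈(log n)/h₀⌉, g = ⌊mn^{−16ε}⌋, τ = n^{50ε}/l, α = 2τ/g.

For h ≥ h₀, put σ_h = 1/(e^h − 1) + mτ. Let G(h) be the set of words of length l that fail to be (m, α, σ_h)-spread for some letter. Two independent samples have the same last letter with probability at least 1/r, so G(h) = Σ^l when h ≥ 1 + log r. We first show that

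log|G(h)| ≤ (h + o(h₀²))l.  (5.1)

Fix a letter a and a word u of length l. Call a word of length m *dense* if it has at least g letters other than a. The suffixes of the dense factors of u form a tree with root λ. Give each node t ≠ λ the capacity β(t) = max(e^{−h|t|}, τ).

Suppose that this tree carries a unit flow from the root to the leaves. Choose a leaf according to the flow. Then choose uniformly one of its suffixes that have length at least m₀ and do not begin with a. There are at least g − m₀ ≥ g/2 of them, and each has capacity τ. The resulting distribution θ satisfies θ(f) ≤ α and θ(Σ\*t) ≤ β(t). Consequently

∑_{t≠λ} θ(Σ\*t)² ≤ ∑_{j=1}^{m} (e^{−hj} + τ) ≤ σ_h,

and u is spread for a.

If u is not spread for a, the max-flow min-cut theorem thus gives a set D of total capacity less than 1 that contains a suffix of every dense factor of u. We may shorten its words to length at most m₀ without changing their capacities. Since |D| < 1/τ, there are exp(O(m₀/τ)) = exp(o(h₀²l)) possible sets D.

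Add to D all words of length m that are not dense. There are at most (rm)^g of them, and (rm)^g e^{−hm} ≤ 1/n. The enlarged set D′ therefore satisfies ∑_{t∈D′} e^{−h|t|} ≤ 1 + 1/n. It follows that there are O(le^{hl}) products of words of D′ of total length at most l. Parsing u from the right expresses it as a word shorter than m followed by such a product. This proves (5.1).

Now put d = h₀²/10, K = ⌈n^{31ε}⌉, s = Kl and N = ⌈mn^{32ε}⌉. For h₀ ≤ h ≤ 1 + log r, apply Lemma 5.2 with σ = σ_h, X = U = Σ^l and Y = G(h + d)^K. We have ζ = O(n^{−1/10}), and each of mτ, m³s/n, mK/N and αn/l is O(n^{−ε}). Hence

Γ/s ≥ (e^h − 1)(1 − o(h)) ≥ h + h²/2 − o(h²).

By (5.1), on the other hand, log(|X||U||Y|) ≤ (h + d + o(h₀²))s. So the event in Lemma 5.2 has probability exp(−Ω(l)). Whp it fails for all h = h₀, h₀ + d, h₀ + 2d, … in the range.

Cut an irreducible word into blocks of length l, with any alignment. If a block outside G(h) has a predecessor and K successors, one of these successors must lie outside G(h + d). Starting with h = h₀, this can be repeated only O(1/d) times. So a block outside G(h₀) lies within distance O(Kl/d) = o(l₂) of an end. Take G₁ = G(h₀). ∎

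**Lemma 5.4.** *There is a set G₂, not depending on A, with log|G₂| = O(n^{1/4−8ε} log n) and the following property. Whp, G₂ contains every factor of length l₂ of an irreducible word that lies at distance at least l₃ from both ends.*

*Proof.* Put l = l₂, k = ⌈n^{13ε}⌉ and z₀ = ⌈n^{1/4−8ε}⌉. Let z range over z₀, 2z₀, 4z₀, …, up to the first value z₁ ≥ h₀l.

Let u have length l. Call a position i a *break* if i ≤ 2k or u[i−2k..i] has no period at most k. If none of the positions i, …, j is a break, then u[i−2k..j] has a period at most k. Indeed, if the windows ending at i and i + 1 have periods d, d′ ≤ k, then

u_{i+1} = u_{i+1−d′} = u_{i+1−d′−d} = u_{i+1−d},

so the period d extends by one position.

Given a letter a, cut u[1..l−k] from left to right into *chunks* as follows.

1. Pass over letters a until a position i₁ with another letter is reached.
2. Take the least i₂ ≥ i₁ such that u[i₁..i₂] has no occurrence starting before i₁.
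3. End the chunk at the first break i₃ ≥ i₂.

The last chunk may be incomplete. Given the preceding letters, a chunk is determined by three lengths, the position of an earlier occurrence, a period and two letters. Let H(z) be the set of words that have fewer than z complete chunks for some letter a. Then log|H(z)| = O(z log n).

We claim that a word u ∉ H(z) is spread for every letter a, with

m = ⌈3l/z⌉, α = 2/(zk), σ = 3k + m/k.

At least z/2 complete chunks have length at most 2l/z. Choose one of these uniformly, choose e uniformly with i₃ ≤ e < i₃ + k, and take the factor u[i₁..e]. It has length at most m and does not begin with a. Its first occurrence starts at i₁, so distinct choices give distinct words. This gives the bound α.

Suppose that two choices e < e′ in one chunk had a common suffix of length 3k. Then i₃ > 2k, and u[i₃−2k..i₃] would have period e′ − e, although i₃ is a break. So the bound σ holds within each chunk. By convexity it holds for the mixture, which proves the claim.

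Apply Lemma 5.2 with s = l and N = ⌈log² n⌉. For z < z₁, take X = U = Y = H(2z). For z = z₁, take for all three the set of words of length l whose factors of length l₁ lie in G₁. In both cases log(|X||U||Y|) = O(z log n). Since m = O(n^{1/4+2ε}) and z ≤ 2h₀l, we have

- ζ = O(n^{−2ε} log⁴ n),
- zσ/l = O(n^{−2ε}) and zm³/n = O(n^{−2ε}),
- zm/(Nl) = O(1/log² n) and zαn/l² = O(n^{−ε}).

Thus Γ = Ω(z log² n), and whp the event of Lemma 5.2 fails for every z.

Remove l₂ letters from each end of an irreducible word, so that Lemma 5.3 applies to the rest. Cut the rest into blocks of length l, with any alignment. If a block outside H(z) has two neighbours, then z < z₁, and the block or one of its neighbours lies outside H(2z). So a block outside H(z₀) lies within distance O(l log n) = o(l₃) of an end. Take G₂ = H(z₀). ∎

**Theorem 5.1.** *Whp every irreducible word has the form x a^j y, where a is a letter, j ≥ 0 and |xy| = O(n^{1/2−ε}).*

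*Proof.* Put l = s = l₃. Let X = Y be the set of words of length l whose factors of length l₂ lie in G₂, and let U = XX. Then log(|X||U||Y|) = O(n^{1/4−3ε} log n).

Apply Lemma 5.2 with m = σ = ⌈n^{1/4}⌉, α = 1/m and N = 1. Here ζ = O(n^{−ε}) and Γ = Ω(n^{1/4−2ε}), so whp its event fails. Note that u ∈ U is spread for a whenever its first half contains another letter: take the uniform distribution on the factors of lengths 1, …, m that start at this letter.

Remove l letters from each end of an irreducible word and cut the rest into blocks of length l. By Lemma 5.4, all complete blocks lie in X. Consider four consecutive blocks, and let a be a most frequent letter of the first. Then the second must be a^l. By induction, all complete blocks except the first and the last two equal a^l for the same letter a. ∎

**Theorem 5.2.** *For every η > 0 there is κ > 0 such that, for large n, with probability at least 1 − η we have κ√n ≤ ω_scl(A) ≤ √n/κ. The upper bound is attained by a confluent system.*

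*Proof.* If a^j is irreducible, then j is less than the size of some orbit of a. Apply (F2) and Markov's inequality to each of the r letters. Together with Theorem 5.1, this gives a constant C such that, with probability at least 1 − η/2, no word of length ⌈C√n⌉ is irreducible. Lemma 2.1 yields the upper bound.

For the lower bound, fix a letter a and let c be the length of the cycle of q₀. By Lemmas 3.1(1) and 3.2, for small κ the automaton is typical and c ≥ κ√n with probability at least 1 − η/2. Choose k > n with a^k ∈ L(A).

Suppose that an equivalent scl-RA has width less than c. One of its instructions rewrites a^k to a^{k−j} with 0 < j < c, and it cannot contain both sentinels. If it lacks ¢, then c divides j by Lemma 3.3(2). If it lacks \$, then c divides j by Lemma 3.3(1) with u = a^n. Both are impossible. ∎

**Remark 5.1.** The lower bound uses only that every letter of t occurs in z. Hence the order remains √n if instructions may delete any number of factors and permute the remaining letters.

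## 6. CONCLUSIONS

For a uniformly random n-state DFA over a fixed alphabet of at least two letters, the minimal widths of cl-RA, scl-RA and general length-reducing CRS without auxiliary symbols have order n, √n and log n in probability. Requiring confluence, or the weaker λ-confluence of [6], does not change these orders. In particular, the learner of [6] typically needs a positive example of length Ω(n) before it can return a correct λ-confluent cl-RA, although every reachable state is reached by a word of length O(log n).

It remains open whether ω_cl(A)/n converges in probability, and how many instructions the three models typically need. Our lower bounds for cl-RA and scl-RA also do not cover systems restricted to left-most rewriting that are not λ-confluent.
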